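# Constrained Optimal Control Problems with Periodic Turnpikes

Claude

*Autonomous unpublished manuscript*

Stability theorems for nonconvex discrete-time control systems usually begin by assuming that a turnpike exists and that the system can be steered near it. We show that, once periodic turnpikes are allowed, these assumptions describe the typical problem. The state space is a compact metric space, the constraint $h(x_t,x_{t+1})\le r$ is given by an arbitrary Lipschitz function, and the objective function $v$ is Hölder with exponent $\alpha<1$. For a given initial state and an open dense set of feasible pairs $(r,v)$, the turnpike is a periodic orbit in the interior of the constraint set and is stable under time-dependent perturbations of that set. For state spaces in $R^n$ we also prove density of periodic turnpikes in two classes where the constraints may bind: Lipschitz objective functions and, on convex state spaces, smooth objective functions in the $C^1$ topology. In both classes the constraints are relaxed by a small smooth function. No controllability or hyperbolicity is assumed.

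## 1 Preliminaries and Main Results

Let $(X,\rho)$ be a compact metric space, and let $\rho_1$ be the sum metric on $X\times X$. For $\alpha\in(0,1]$ denote by $C^\alpha$ the space of $\alpha$-Hölder functions on $X\times X$. Its norm $\|u\|_\alpha$ is the sum of the supremum norm $\|u\|$ and the Hölder seminorm. We write $a^+=\max\{a,0\}$.

Fix a Lipschitz function $h:X\times X\to R^1$ and set $\Omega_r=\{h\le r\}$. Every nonempty closed set $\Omega$ has the form $\Omega_0$, with $h=\rho_1(\cdot,\Omega)$. Another example is $h(x,x')=\rho(x',f(x))$, which describes an arbitrary Lipschitz map $f$ with controls of size $r$.

A finite or infinite sequence $\{x_t\}$ is an $(\Omega)$-program if all its *edges* $(x_t,x_{t+1})$ lie in $\Omega$. It is an $(\{\Omega^t\})$-program if $(x_t,x_{t+1})\in\Omega^t$ for all $t$.

A *cycle* $c$ of length $|c|$ is a sequence in $X$ indexed by the integers modulo $|c|$. It is *simple* if its terms are distinct. Denote its set of edges by $\Gamma(c)$ and put
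$$u(c)=\sum_{t=0}^{|c|-1}u(c_t,c_{t+1}),\qquad \max_c u=\max_{\Gamma(c)}u .$$

Zaslavski [11, Chap. 2] proves stability of a turnpike $\bar x$ under three assumptions:

- (A1) $(\bar x,\bar x)$ is an interior point of $\Omega$ at which $v$ is continuous.
- (A2) The sums of $v-v(\bar x,\bar x)$ along programs are uniformly bounded above.
- (A3) Programs along which these sums are bounded converge to $\bar x$.

We ask whether such assumptions, with a cycle in place of $\bar x$, hold for most problems.

Let $v\in C^\alpha$. We call a simple cycle $O$, with $\Gamma=\Gamma(O)$ and $\mu=v(O)/|O|$, a *sharp turnpike* of $(v,h)$ if $h\le0$ on $\Gamma$ and there are $\omega,\Lambda>0$ and an $\alpha$-Hölder function $S$ on $X$ such that
$$v(x,x')-\mu+S(x')-S(x)\le-\omega\,\rho_1((x,x'),\Gamma)^\alpha+\Lambda h^+(x,x')\quad\text{for all }x,x'\in X.\tag{1.1}$$
On $\Omega_0$ this is strict dissipativity with respect to a periodic orbit, a standing hypothesis in economic model predictive control [6, 7]. Summing (1.1), we see that each $(\Omega_\delta)$-program with $\delta\ge0$ and $\sum_{t<T}v(x_t,x_{t+1})\ge T\mu-M$ satisfies
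$$\omega\sum_{t=0}^{T-1}\rho_1((x_t,x_{t+1}),\Gamma)^\alpha\le M+2\|S\|+\Lambda\delta T .$$

The earlier genericity results closest to ours have either no constraints or hyperbolic dynamics. For $\Omega=X\times X$ and a generic continuous $v$, good programs have a common limit set [10]. Du, Su and Thieullen [2] obtain $C^2$-generic periodicity for unconstrained Tonelli Lagrangians and twist maps. Periodic optimization is typical for expanding and hyperbolic maps [1, 5], and jointly in the map and the objective for several stably hyperbolic classes [3]. It fails for some beta-shifts [4].

For a general $h$ the constraint has to be perturbed. Indeed, if $\Omega_0$ is the graph of an irrational rotation, then there is no periodic program at all. Our first two theorems show that one real parameter is enough.

**Theorem 1.1** *Let $\alpha<1$, $v\in C^\alpha$, $\epsilon>0$, and suppose that an infinite $(\Omega_0)$-program exists. Then there are $r\in[0,\epsilon]$ and $\tilde v\in C^\alpha$ with $\|\tilde v-v\|_\alpha\le\epsilon$ such that $(\tilde v,h-r)$ has a sharp turnpike $O$. The same $O,\omega,\Lambda$ serve for all objective functions in a neighborhood of $\tilde v$ in $C^\alpha$.*

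**Theorem 1.2** *Let $\alpha<1$ and $z\in X$. Let $r_z$ be the infimum of those $r$ for which an infinite $(\Omega_r)$-program starts at $z$. Then there is an open dense set $\mathcal G\subset(r_z,\infty)\times C^\alpha$ such that for each $(r,v)\in\mathcal G$ there are a simple cycle $O$ and numbers $\delta_0,L>0$ with the following properties, where $\Gamma=\Gamma(O)$ and $\mu=v(O)/|O|$.*

*(i) $h<r$ on $\Gamma$.*

*(ii) Each $(\Omega_{r+\delta_0})$-program $\{x_t\}_{t=0}^T$ with $\rho(x_0,z)\le\delta_0$ satisfies*
$$\sum_{t=0}^{T-1}v(x_t,x_{t+1})\le T\mu+L-L^{-1}\sum_{t=0}^{T-1}\rho_1((x_t,x_{t+1}),\Gamma)^\alpha .$$

*(iii) Let $M,\delta\ge0$, $\Omega_{r-\delta_0}\subset\Omega^t\subset\Omega_{r+\delta_0}$, and let $u_t$ be functions with $\|u_t-v\|\le\delta$. Let $\{x_t\}_{t=0}^T$ be an $(\{\Omega^t\})$-program with $\rho(x_0,z)\le\delta_0$ for which $\sum_{t<T}u_t(x_t,x_{t+1})$ is within $M$ of the supremum over all $(\{\Omega^t\})$-programs starting at $x_0$. Then*
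$$\sum_{t=0}^{T-1}\rho_1((x_t,x_{t+1}),\Gamma)^\alpha\le L(1+M+\delta T).$$

*The same cycle $O$ serves for all pairs near $(r,v)$.*

Properties (i) and (ii) give the periodic form of (A1)–(A3) for programs starting near $z$. Reachability of the turnpike, which is a hypothesis in [11], is obtained in the proof. For $\delta=0$, property (iii) bounds the time spent outside any neighborhood of $O$ independently of $T$ and of the sets $\Omega^t$.

The term $\delta T$ cannot be removed when periodic turnpikes are allowed. Take $X=\{0,1\}$, $v=|x-x'|$ and no constraint, and pay $\delta$ for agreeing with an alternating sequence whose phase is reversed every $\lceil3/\delta\rceil$ steps. Optimal programs then leave $\Gamma$ with frequency at least of order $\delta$.

## 2 Extensions

For Lipschitz objective functions an interior turnpike is no longer typical, as the example $X=[0,1]$, $h=x-1/2$, $v=x$ shows. Periodic turnpikes are nevertheless dense. In this section $X\subset R^n$ carries the Euclidean metric, and $C^k$ norms are taken over a fixed ball containing $X\times X$ in its interior.

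**Theorem 2.1** *Let $\alpha=1$, let $v$ be Lipschitz, and suppose that an infinite $(\Omega_0)$-program exists. Let $\epsilon>0$ and let $k$ be a natural number. Then there are a nonnegative $\Phi\in C^\infty(R^{2n})$ with $\|\Phi\|_{C^k}\le\epsilon$ and a function $\tilde v$ with $\|\tilde v-v\|_1\le\epsilon$ such that $(\tilde v,h-\Phi)$ has a sharp turnpike $O$. The same $O,\omega,\Lambda$ serve for all objective functions close to $\tilde v$ in the Lipschitz norm.*

**Theorem 2.2** *Let $X$ be convex, let $v,h_1,\dots,h_m\in C^\infty(R^{2n})$ and $h=\max_jh_j$, and suppose that an infinite $(\Omega_0)$-program exists. Let $\epsilon>0$ and let $k$ be a natural number. Then there are smooth functions $v^*,\Phi^*$ with*
$$\|v^*-v\|_{C^1}\le\epsilon,\qquad\|\Phi^*\|_{C^k}\le\epsilon,$$
*a natural number $p$ and $L>0$ such that the following holds. If $v'$ and $h_j'$ are sufficiently $C^2$-close to $v^*$ and $h_j-\Phi^*$, then $\Omega'=\{\max_jh_j'\le0\}\subset X\times X$ contains the edges of a simple cycle $O'$ of length $p$ such that each $(\Omega')$-program satisfies*
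$$\sum_{t=0}^{T-1}v'(x_t,x_{t+1})\le T\,\frac{v'(O')}p+L-L^{-1}\sum_{t=0}^{T-1}\rho_1((x_t,x_{t+1}),\Gamma(O'))^2 .$$

We do not claim openness with respect to the constraint in Theorem 2.1, or $C^2$ density in Theorem 2.2.

The main difficulty is that closing a program with a jump of size $\theta$ violates the constraint at one step, while relaxing the constraint by $\theta$ may raise the optimal payoff by order $\theta$ at every step. We therefore put a price on relaxations (Sect. 4). An iteration produces a cycle whose total loss over a period, price included, is small (Sect. 5). We then award each cycle a fixed bonus per period and select the best one. Averaging over its phases shows that it becomes exactly optimal after a small perturbation (Lemma 3.2).

Several ingredients come from earlier work. Penalizing the distance to a periodic orbit and cutting orbits at close returns are standard in ergodic optimization [1, 5, 9]. Variational selection of a periodic orbit, and closing a competing path by an arc of that orbit, are used in [2]. The function $S$ below is Willems' available storage [8]. Exact penalties and the exponential smoothing of a maximum are classical tools of nonlinear programming.

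## 3 Three Lemmata

In Sects. 3–7 we assume, after rescaling, that $X\times X$ has diameter at most 1 and that $h$ is 1-Lipschitz. Put $K=\|v\|_\alpha+1$. We first describe two operations on cycles. In both, $u$ is a function with $\|u\|_\alpha\le K$.

*Splitting.* Fix disjoint subsets of $X$ of diameter at most $\theta$, called cells. If two terms $y_s,y_t$ of a cycle $y$, with $s<t<s+|y|$, lie in one cell, replace $y$ by the cycles $(y_s,\dots,y_{t-1})$ and $(y_t,\dots,y_{s+|y|-1})$. Any number of such steps produces a *$\theta$-splitting* $c_1,\dots,c_q$ of $y$. Each new edge is an edge of $y$ whose terminal point has been moved within its cell. Each step changes two edges, so
$$\sum_l|c_l|=|y|,\qquad\sum_lu(c_l)\ge u(y)-2qK\theta^\alpha.\tag{3.1}$$
The splitting is *complete* if no $c_l$ has two terms in one cell. A complete splitting always exists.

*Closing along a cycle.* Let $O=(o_i)$ be a cycle of length $p$, not necessarily simple, and let $\mu=u(O)/p$. For each point of $X$ fix an index of a nearest term of $O$. For a cycle $y$ let $i(t)$ be the index assigned to $y_t$, and put
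$$\rho_t=\rho(y_t,O),\qquad R(y)=\sum_{t=0}^{|y|-1}\rho_t^\alpha .$$
For $s<s'$ let $c_{s,s'}$ be the cycle which runs through $o_{i(s)},y_{s+1},\dots,y_{s'-1},o_{i(s')}$ and then returns to the index $i(s)$ along $O$, by a forward arc of at most $p-1$ edges.

Let $Z$ be a set of $q\ge1$ times modulo $|y|$, and let $c_1,\dots,c_q$ be the cycles $c_{s,s'}$ for consecutive $s,s'\in Z$. Their arcs, taken in reverse order, go around $O$ an integer number $k_Z$ of times. The sum of $u-\mu$ over the arcs is therefore zero, and
$$\sum_l|c_l|=|y|+k_Zp,\qquad u(y)-\mu|y|\le\sum_l\big(u(c_l)-\mu|c_l|\big)+2K\sum_{t\in Z}\rho_t^\alpha.\tag{3.2}$$
If $m\ge0$ elements of $Z$ have the same index, then
$$k_Z\le q-m.\tag{3.3}$$
This is clear for $m=0$. Otherwise these elements divide the arcs into $m$ groups. The total length of a group of $q'$ arcs is a multiple of $p$ smaller than $q'p$, so it is at most $(q'-1)p$.

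The three lemmata concern the following inequality, in which $H$ is a constraint function:
$$u(y)-\mu|y|\le\epsilon R(y)+\Lambda H^+(y)\quad\text{for every cycle $y$ with }\max_yH\le\delta.\tag{3.4}$$

**Lemma 3.1** *Let $u\in C^\alpha$, let $H$ be 2-Lipschitz, and let $O$ be a simple cycle with $H\le0$ on $\Gamma=\Gamma(O)$. Suppose that (3.4) holds with $\mu=u(O)/|O|$ and some $\epsilon,\Lambda,\delta>0$. Then $O$ is a sharp turnpike of $(u_1,H)$, with common constants in (1.1), for all $u_1$ in a neighborhood of $\tilde v=u-2\epsilon\rho_1(\cdot,\Gamma)^\alpha$ in $C^\alpha$.*

*Proof* Put $f=u-\mu-\epsilon\rho_1(\cdot,\Gamma)^\alpha-\Lambda H^+$. Then $f(y)\le0$ whenever $\max_yH\le\delta$. Partition $X$ into $N$ sets of diameter at most $\delta/4$.

Consider a finite sequence on whose edges $H\le\delta/2$. Go from its first term to its last term in the same set, take one more step, and repeat. This divides the sequence into at most $N$ single edges and at most $N$ pieces with both ends in one set. Moving the last point of a nontrivial piece to its first point gives a cycle on which $H\le\delta$. Hence the sum of $f$ along the sequence is at most $M:=3N\|f\|$.

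Let $f_1=f-2\delta^{-1}(M+\|f\|)H^+$. Cutting at the edges with $H>\delta/2$, we see that the sum of $f_1$ along any finite sequence is at most $M$. Let $S(x)\in[0,M]$ be the supremum of these sums over sequences starting at $x$, including the empty sum. Then
$$S(x)=\max\Big\{0,\ \sup_{x'}\big(f_1(x,x')+S(x')\big)\Big\}.$$
Thus $S$ is $\alpha$-Hölder and $f_1(x,x')+S(x')-S(x)\le0$. This is (1.1) for $\tilde v$, with $\omega=\epsilon$.

Now let $g\in C^\alpha$. Since $O$ is simple, we can define $S_g$ on $O$, with $S_g(o_0)=0$, so that
$$g(x,x')-g(O)/|O|+S_g(x')-S_g(x)$$
vanishes on $\Gamma$. Extend $S_g$ to $X$ using fixed Lipschitz functions equal to 1 at one point of $O$ and to 0 at the others. The displayed function is then at most $A\|g\|_\alpha\rho_1(\cdot,\Gamma)^\alpha$, where $A$ does not depend on $g$. If $A\|g\|_\alpha\le\epsilon/2$, then (1.1) holds for $\tilde v+g$ with $\omega=\epsilon/2$. ∎

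**Lemma 3.2** *Let $\|u\|_\alpha\le K$, let $H$ be continuous, and let $O$ be a cycle of length $p$, with $\mu=u(O)/p$. Let $G\subset X$ contain at least half of the terms of $O$, and denote by $N(c)$ the number of terms of a cycle $c$ in $G$. Let $\tau\ge0$ and $C,\eta,\sigma>0$, and put*
$$\delta=\eta\sigma^\alpha/C,\qquad w(x)=\Big(1-\frac{\rho(x,G)}{2\sigma}\Big)^+,\qquad W=\sum_{i=0}^{p-1}w(o_i)\ge p/2.$$
*Call a time $t$ of a cycle $y$ usable if $\rho_t\le\sigma$ and $w(o_{i(t)})>0$. Suppose that for every cycle $y$ with $\max_yH\le\delta$ the inequality*
$$u(c)-\mu|c|\le\tau(|c|/p-1)+2N(c)\lambda\tag{3.5}$$
*holds in the following two cases:*

*(a) $c=y$ and $\lambda=C\delta$;*

*(b) $c=c_{s,s'}$ with $s<s'$ usable, and $\lambda=\eta(\rho_s^\alpha+\rho_{s'}^\alpha)+C\max_{s\le t<s'}H^+(y_t,y_{t+1})$.*

*Then (3.4) holds for $u'(x,x')=u(x,x')+\tau w(x)/W$ and its mean $\mu+\tau/p$ on $O$, with*
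$$\epsilon=6K/p+42\eta+2\tau\sigma^{-\alpha},\qquad\Lambda=6pC.$$

*Proof* Fix $y$ with $\max_yH\le\delta$. Repeating $y$, we may assume that the number of usable times is divisible by $p$. Write $R=R(y)$ and let $m_i$ be the number of usable times with $i(t)=i$. Call $t$ far if $\rho_t>\sigma$. There are at most $\sigma^{-\alpha}R$ far times, and each time with $y_t\in G$ is usable or far. We claim that
$$u(y)-\mu|y|\le\tau\Big(\frac{|y|}p-\sum_i\frac{w(o_i)}Wm_i\Big)+(6K/p+42\eta)R+6pC\,H^+(y).\tag{3.6}$$
If no time is usable, this follows from case (a), because $2N(y)C\delta\le2\eta R$.

Otherwise divide the usable times into blocks of $p$ consecutive usable times, and mark in each block a time with least $\rho_t$. The sum of $\rho_t^\alpha$ over the marked times is at most $R/p$. For each $i$ let $Z_i$ consist of the marked times and the usable times with $i(t)=i$, and put $R_i=\sum_{t\in Z_i}\rho_t^\alpha$.

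Let $c_l$ be the cycles associated with $Z_i$, and let $\lambda_l$ be the corresponding numbers in (b). Between consecutive elements of $Z_i$ there are fewer than $2p$ usable times, and at most $p$ terms of $c_l$ are taken from $O$. Hence $N(c_l)\le3p+F_l$, where $F_l$ counts the far times in the piece. Also
$$\lambda_l\le3\eta\sigma^\alpha,\qquad\sum_l\lambda_l\le2\eta R_i+CH^+(y).$$
Summing (3.5) and using (3.2) and (3.3), we obtain
$$u(y)-\mu|y|\le\tau(|y|/p-m_i)+(2K+12p\eta)R_i+6\eta R+6pC\,H^+(y).$$
Average over $i$ with the weights $w(o_i)/W\le2/p$. The average of $R_i$ is at most $R/p+2R/p$, which proves (3.6).

The Hölder seminorm of $w$ is at most $\sigma^{-\alpha}$. Thus $w(y_t)-\sigma^{-\alpha}\rho_t^\alpha$ is at most $w(o_{i(t)})$, and it is nonpositive when $t$ is not usable. Consequently
$$\sum_iw(o_i)m_i\ge\sum_tw(y_t)-\sigma^{-\alpha}R.$$
Substitution in (3.6) completes the proof. ∎

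**Lemma 3.3** *Let $X\subset R^n$, $\alpha=1$ and $\|u\|_1\le K$. Let $H$ be 1-Lipschitz, and let $O$ be a cycle of length $p$ with $\max_OH\le0$ and $\mu=u(O)/p$. Suppose that*
$$u(c)-\mu|c|\le C|c|\max_cH^+\quad\text{for all cycles }c.\tag{3.7}$$
*Then for each $\epsilon>0$ there is $\Lambda$ such that (3.4) holds for every $\delta$.*

*Proof* Let $\eta\in(0,1)$. There is $N=N(n,p,\eta)$ such that for each $\theta>0$ the set $\{x\in X:\rho(x,O)\le\theta/\eta\}$ can be partitioned into at most $N$ cells of diameter at most $\eta\theta$. Let $m\ge p$ be an integer. Repeating $y$, assume that $m$ divides $|y|$. Divide the times into blocks of $m$ consecutive times, and let $Z$ contain one time with least $\rho_t$ from each block.

For consecutive $s,s'\in Z$ put
$$c=c_{s,s'},\quad\theta=\rho_s+\rho_{s'},\quad E=\max_{s\le t<s'}H^+(y_t,y_{t+1}),\quad R_c=\sum_{s<t<s'}\rho_t .$$
Then $|c|\le3m$. Suppose that $\theta>0$ and scan the times $s<t<s'$ in order. When $y_t$ lies in a cell, let $t'<s'$ be the last time at which that cell is visited. If $t'>t$, split the cycle $(y_t,\dots,y_{t'-1})$ off $c$. In either case continue from $t'+1$.

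At most $N$ cycles are split off, and on each of them $H\le E+\eta\theta$. On the remaining cycle $H\le E+2\theta$. It keeps at most one scanned term from each cell, so its length is at most $N+p+\eta R_c/\theta$. By (3.1) and (3.7),
$$u(c)-\mu|c|\le2(N+1)K\eta\theta+3mC(E+\eta\theta)+2C(N+p)\theta+2C\eta R_c .$$
For $\theta=0$ this follows directly from (3.7).

The numbers $\theta$ sum to at most $2R(y)/m$. Hence (3.2) gives
$$u(y)-\mu|y|\le(8C\eta+A/m)R(y)+3mC\,H^+(y),$$
where $A$ is independent of $m$ and $y$. Choose first $\eta$ and then $m$. ∎

## 4 Prices of Relaxations

We begin the proofs of Theorems 1.1 and 2.1. Whenever $\alpha=1$, it is understood that $X\subset R^n$ and that $k$ is fixed. Let $\epsilon\in(0,1)$. It is enough to construct perturbations bounded by a fixed multiple of $\epsilon$. Put
$$C=(2K+1)/\epsilon,\qquad F(c)=v(c)/|c|-C\max_ch^+,\qquad\beta=\sup_cF(c).$$
An infinite $(\Omega_0)$-program has arbitrarily close pairs of terms, so there are cycles with arbitrarily small $\max h^+$. Hence $\beta\ge-K$.

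In this section and the next we assume that *the supremum $\beta$ is not attained*. The other case is treated in Sect. 6.

**Lemma 4.1** *For each $\kappa\in(0,1)$ there is $\zeta\in(0,1)$ such that a cycle $y$ with $F(y)\ge\beta-3\zeta$ has at most $\kappa|y|$ terms in any set of diameter at most $\zeta$. In particular, $|y|\ge1/\kappa$.*

*Proof* The function $|c|(\beta-F(c))$ is positive. By compactness it is at least some $d_0>0$ on cycles of length at most $2/\kappa$. Suppose that $q>\kappa|y|$ terms of $y$ lie in a set of diameter at most $\zeta$. A complete splitting with this set as the only cell has $q$ cycles, at least half of which have length at most $2/\kappa$. By (3.1),
$$\kappa|y|d_0/2\le\sum_l|c_l|(\beta-F(c_l))\le|y|(3\zeta+C\zeta+2K\zeta^\alpha).$$
This is impossible for small $\zeta$. ∎

If $\alpha<1$, put $\kappa=\epsilon/K$. If $\alpha=1$, put $C_1=4\cdot5^nC$ and $\kappa=\min\{\epsilon/K,\epsilon/(8C_1)\}$. Fix the corresponding $\zeta$.

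We now define *relaxations* $a$, each with a function $\Phi_a\ge0$ and a price $\psi(a)\ge0$. If $\alpha<1$, a relaxation is a number $r\ge0$, with $\Phi_a=r$ and $\psi(a)=Cr$. All of these are called reduced.

Let $\alpha=1$. Fix a smooth $\chi:R^n\to[0,1]$ which equals 1 on $[-1,2]^n$ and vanishes outside $(-2,3)^n$. For a mesh $\gamma\in(0,1)$ let $Q_j=\gamma(j+[0,1)^n)$, $j\in J$, be the grid cubes which meet $X$. Put $\chi_j(x)=\chi(x/\gamma-j)$ and $\nu=\gamma^{k+1}$. Then $\sum_j\chi_j\le5^n$, and $\chi_j=1$ within distance $\gamma$ of $Q_j$. For $\xi\in[0,\infty)^J$ define
$$\phi_\xi(x,x')=\sum_j\xi_j(\chi_j(x)+\chi_j(x')),\qquad P(\xi)=C_1\nu\log\Big(\frac1{|J|}\sum_je^{\xi_j/\nu}\Big),\qquad\pi_j=\frac{e^{\xi_j/\nu}}{\sum_ie^{\xi_i/\nu}} .$$
Since $\log(1+t)\le t$, and $e^t-1\le2t$ on $[0,1]$,
$$P(\xi+\xi')-P(\xi)\le2C_1\sum_j\pi_j\xi_j'\quad\text{if all }\xi'_j\in[0,\nu].\tag{4.1}$$
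The weights $\pi_j$ sum to 1, so a further relaxation near a single cube is cheap for most cubes.

We use a coarse mesh $\gamma_1$ and a fine mesh $\gamma_2\le\gamma_1$. A relaxation is a triple $a=(r,\xi^1,\xi^2)$ with $r\ge0$, and
$$\Phi_a=r+\phi_{\xi^1}+\phi_{\xi^2},\qquad\psi(a)=Cr+P(\xi^1)+P(\xi^2),$$
each term being formed on its own grid. Call $a$ *reduced* if $\max_j\xi_j\le2\nu\log|J|$ on both grids.

If this condition fails on a grid, then
$$P(\xi)\ge C_1(\max_j\xi_j-\nu\log|J|)\ge2\cdot5^nC\max_j\xi_j.$$
We may then replace $\xi$ by 0 and add $2\cdot5^n\max_j\xi_j$ to $r$. Thus every relaxation can be reduced without decreasing $\Phi_a$ or increasing $\psi(a)$.

For reduced $a$ we have $\|\Phi_a-r\|_{C^k}=O(\gamma_1\log(1/\gamma_1))$ as $\gamma_1\to0$, uniformly in $\gamma_2\le\gamma_1$. Fix $\gamma_1\le\zeta/\sqrt n$ so small that, for all $\gamma_2\le\gamma_1$ and all reduced $a$,
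$$\|\Phi_a-r\|_{C^k}\le\min\{\epsilon,\zeta/C\}\quad\text{and}\quad h-\Phi_a\text{ is 2-Lipschitz}.\tag{4.2}$$

For any $\alpha$, a *pair* $(c,a)$ consists of a cycle and a relaxation such that $h\le\Phi_a$ on $\Gamma(c)$. Define
$$B(u)=\sup_{(c,a)}\Big(\frac{u(c)}{|c|}-\psi(a)\Big),\qquad\Delta_u(c,a)=B(u)+\psi(a)-\frac{u(c)}{|c|},\qquad D_u(c,a)=|c|\Delta_u(c,a).$$
We call $\Delta_u$ the mean deficit and $D_u$ the total deficit. Both are nonnegative and do not increase under reduction. As with $\beta$, we have $B(u)\ge-\|u\|$. Finally,
$$\|u-v\|\le\zeta/2\ \text{ and }\ \Delta_u(c,a)\le\zeta\quad\text{imply}\quad F(c)\ge\beta-3\zeta.\tag{4.3}$$
Indeed, $B(u)\ge\beta-\zeta/2$, and $C\max_ch^+\le\psi(a)+\zeta$ for reduced $a$.

## 5 Cycles with Small Total Deficit

**Proposition 5.1** *Let $\tau,\epsilon_1\in(0,1)$. If $\alpha=1$, let $\gamma_2$ be sufficiently small. Then there are $u$ with $\|u-v\|_\alpha\le\epsilon_1$ and a pair $(c,a)$ with $D_u(c,a)<\tau$.*

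*Proof* Suppose that $D_u\ge\tau$ for all such $u$ and all pairs.

Let $(y,a)$ be a pair, and let $c_1,\dots,c_q$ be a $\theta$-splitting of $y$ with $4K\theta^\alpha\le\tau$. Suppose that all $(c_l,a')$ are pairs and that $\psi(a')\le\psi(a)+\lambda$. The error $2qK\theta^\alpha$ in (3.1) is at most half of $\sum_lD_u(c_l,a')$. Therefore
$$q\tau\le\sum_lD_u(c_l,a')\le2(\Delta_u(y,a)+\lambda)|y|.\tag{5.1}$$
If $a$ is reduced, we can always obtain such an $a'$ by adding $2\theta$ to $r$, with $\lambda=2C\theta$.

Say that $u$ has *type* $(p,\Delta)$ if there is a pair with $|c|\le p$ and $\Delta_u(c,a)\le\Delta$. By our supposition this forces $p\Delta\ge\tau$. We shall construct types for which $p\Delta$ is smaller.

To start, partition $X$ into $N(\theta_0)$ cells of diameter at most $\theta_0$, with $\theta_0$ small. Take a reduced pair with mean deficit at most $C\theta_0$ and split it completely. By (5.1),
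$$v\text{ has type }(N(\theta_0),6C\theta_0).\tag{5.2}$$

For the inductive step, let $u$ have type $(p,\Delta)$, realized by a cycle $c$. For $b>0$ put
$$u'(x,x')=u(x,x')-b\rho(x,c)^\alpha,\qquad\theta=(4\Delta/b)^{1/\alpha}.$$
Then $\|u'-u\|_\alpha\le2b$ and $B(u')\ge B(u)-\Delta$. Our choices below keep $\|u'-v\|_\alpha\le\epsilon_1$ and make all cells small enough for (5.1).

Take a reduced pair $(y,a)$ with $\Delta_{u'}(y,a)\le\Delta$. This deficit may be chosen arbitrarily small. Since $u(y)/|y|-\psi(a)\le B(u)$, the mean of $\rho(y_t,c)^\alpha$ is at most $2\Delta/b$. Hence at least half of the terms of $y$ lie in the closed $\theta$-neighborhood of $c$. Partition this neighborhood into at most $p$ cells of diameter at most $2\theta$.

*The case $\alpha<1$.* Choose $\Delta_{u'}(y,a)\le C\theta$ and split $y$ completely. By (5.1) the total deficits $D_l$ of the resulting cycles sum to at most $10C\theta|y|$. Let $m_l\le p$ be the number of terms of $c_l$ in the cells. Then
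$$\sum_l\Big(\frac{D_l}{10C\theta}+|c_l|\Big)\le2|y|\le4\sum_lm_l .$$
For some $l$ we therefore have $|c_l|\le4p$ and $D_l\le40C\theta m_l\le40C\theta|c_l|$.

Take $b=\Delta^{(1-\alpha)/2}$. Then $\theta=4^{1/\alpha}\Delta^{(1+\alpha)/(2\alpha)}$, and the exponent of $\Delta$ exceeds 1. So $u'$ has type $(4p,\Delta/8)$ when $\Delta$ is small. Start from a type $(p_0,\Delta_0)$ given by (5.2), with $\Delta_0$ so small that also $2\sum_{i\ge0}(8^{-i}\Delta_0)^{(1-\alpha)/2}\le\epsilon_1$. Iteration gives the types $(4^ip_0,8^{-i}\Delta_0)$ for all $i$, which contradicts $p\Delta\ge\tau$.

*The case $\alpha=1$.* We work on the fine grid and write $\gamma=\gamma_2$. All smallness conditions on $\gamma$ below are independent of $p$ and $\Delta$. Take $b=\gamma^{1/2}$ and suppose that $\Delta\le\gamma^{k+2}$. For small $\gamma$ we have $4\theta\le\nu\le\gamma$. Choose $\Delta_{u'}(y,a)\le\theta/(2^{n+2}p)$.

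Intersect the cells with the cubes. Let $p_j$ be the number of resulting nonempty cells in $Q_j$, and let $f_j$ be the fraction of the terms of $y$ which lie in them. Then $\sum_jp_j\le2^np$ and $\sum_jf_j\ge1/2$. With the fine-grid weights $\pi_j$ of $a$, there is consequently a $j$ such that
$$\pi_j+\frac{p_j}{2^np}\le4f_j.\tag{5.3}$$
Since $\pi_j>0$, we have $f_j>0$. Hence $p_j\ge1$, $f_j\ge1/(2^{n+2}p)$ and $\Delta_{u'}(y,a)\le\theta f_j$.

Split $y$ completely with respect to these $p_j$ cells only. Every changed edge ends in $Q_j$ and satisfies $h-\Phi_a\le4\theta$. So we may form $a'$ by adding $4\theta$ to $\xi^2_j$. By (4.1) and (5.3) this costs at most $32C_1\theta f_j$. With $A=2+64C_1$, inequality (5.1) gives $\sum_lD_l\le A\theta f_j|y|$, where $D_l=D_{u'}(c_l,a')$.

Let $m_l\le p_j$ be the number of terms of $c_l$ in these cells. Then
$$\sum_l\Big(\frac{D_l}{A\theta}+f_j|c_l|\Big)\le2f_j|y|=2\sum_lm_l .$$
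Hence for some $l$,
$$D_l\le2A\theta m_l,\qquad|c_l|\le2p_j/f_j\le2^{n+3}p.\tag{5.4}$$
In particular, the mean deficit of $(c_l,a')$ is at most $2A\theta\le\gamma$.

Reduce $a'$ and apply (5.1) once more, now to a complete splitting of $c_l$ with the single cell $X\cap Q_j$. It has at least $m_l$ cycles, so
$$m_l\tau\le2(1+2C\sqrt n)\gamma|c_l|.$$
Together with (5.4) and $\theta=4\Delta\gamma^{-1/2}$ this yields, for small $\gamma$,
$$\frac{D_l}{|c_l|}\le\frac{16A(1+2C\sqrt n)}\tau\,\gamma^{1/2}\Delta\le2^{-n-3}\gamma^{1/4}\Delta .$$
Thus $u'$ has type $(2^{n+3}p,\,2^{-n-3}\gamma^{1/4}\Delta)$, and the product $p\Delta$ has been multiplied by $\gamma^{1/4}$.

Put $m=n(k+2)+1$. Since we can take $N(\theta_0)=O(\theta_0^{-n})$, (5.2) shows that $v$ has type $(\gamma^{-m},\gamma^{k+2})$ for small $\gamma$. After $4m$ steps the total perturbation is at most $8m\gamma^{1/2}\le\epsilon_1$, while $p\Delta\le\gamma^{k+2}<\tau$. This is again a contradiction. ∎

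## 6 Proofs of Theorems 1.1 and 2.1

*Case 1: $\beta$ is not attained.* Choose $\sigma\in(0,1)$ with $3\epsilon\sigma^\alpha\le\zeta/2$. Require also that $C\sigma^{1-\alpha}\le\epsilon$ if $\alpha<1$, and that $4\sigma\le\gamma_1^{k+1}$ if $\alpha=1$. Put $\tau=\epsilon\sigma^\alpha\le\zeta/2$, and take $u$ from Proposition 5.1 with $\epsilon_1=\min\{\epsilon,\zeta/2\}$.

Consider, over all pairs, the quantity
$$\frac{u(c)+\tau}{|c|}-\psi(a)=B(u)+\frac{\tau-D_u(c,a)}{|c|}.$$
Its supremum exceeds $B(u)$. Hence lengths and prices are bounded along a maximizing sequence, and the relaxations may be taken reduced. By compactness the maximum is attained at a reduced pair $(O,a)$.

Put $p=|O|$, $\mu=u(O)/p$ and $H=h-\Phi_a$. For every pair $(c,a')$, maximality gives
$$u(c)-\mu|c|\le\tau(|c|/p-1)+|c|(\psi(a')-\psi(a)).\tag{6.1}$$
The cycle $O$ is simple. Otherwise we could split it at a repeated point and add (6.1) for the two parts, with $a'=a$, to get $0\le-\tau$.

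We have $\Delta_u(O,a)<\tau/p\le\zeta$. By (4.3) and Lemma 4.1, $p\ge1/\kappa\ge K/\epsilon$. Moreover $Cr\le\psi(a)\le\mu+\tau-B(u)\le2K+1$, so $r\le\epsilon$.

We verify the hypotheses of Lemma 3.2 with $\eta=\epsilon$. In case (b) write $E=\max_{s\le t<s'}H^+(y_t,y_{t+1})$.

Let $\alpha<1$ and take $G=X$. In case (a) add $\delta$ to $r$. In case (b) add $E+\rho_s+\rho_{s'}$ to $r$. Each choice produces a pair $(c,a')$ with $\psi(a')-\psi(a)\le\lambda$, because $C\sigma^{1-\alpha}\le\epsilon$. So (6.1) implies (3.5).

Let $\alpha=1$. Let $G$ be the part of $X$ covered by those coarse cubes whose weights for $a$ satisfy $\pi_j\le2\kappa$. There are fewer than $1/(2\kappa)$ other coarse cubes. By (4.3) and Lemma 4.1,
$$|c|\le2N(c)\quad\text{whenever }\Delta_u(c,a')\le\zeta.\tag{6.2}$$
In particular, $G$ contains at least half of the terms of $O$.

In case (a) form $a'$ by adding $\delta$ to $r$. In case (b) the points $o_{i(s)}$ and $o_{i(s')}$ are within $2\sigma\le\gamma_1$ of coarse cubes $Q_j$ and $Q_{j'}$ with weights at most $2\kappa$. Add $E$ to $r$, add $2\rho_s$ to $\xi^1_j$, and add $2\rho_{s'}$ to $\xi^1_{j'}$. Since $H$ is 2-Lipschitz, $(c,a')$ is a pair. By (4.1) the price rises by at most $CE+8C_1\kappa(\rho_s+\rho_{s'})$. In both cases, therefore,
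$$\psi(a')-\psi(a)\le\lambda\le3\epsilon\sigma\le\zeta/2.$$
If $\Delta_u(c,a')\le\zeta$, then (3.5) follows from (6.1) and (6.2). Otherwise
$$u(c)/|c|<B(u)+\psi(a')-\zeta\le\mu+\tau/p-\zeta/2\le\mu+\tau/p-\tau,$$
which also implies (3.5).

For every $\alpha$, Lemma 3.2 now gives (3.4), with $50\epsilon$ in place of $\epsilon$, for a function $u'$ with $\|u'-u\|_\alpha\le2\tau(1+\sigma^{-\alpha})\le4\epsilon$. Lemma 3.1 gives the required conclusion for
$$\tilde v=u'-100\epsilon\,\rho_1(\cdot,\Gamma(O))^\alpha .$$
Here $\|\tilde v-v\|_\alpha\le205\epsilon$. The constraint has been relaxed by $r\le\epsilon$ if $\alpha<1$, and by $\Phi_a$ with $\|\Phi_a\|_{C^k}\le2\epsilon$ if $\alpha=1$.

*Case 2: $\beta$ is attained.* Let $O$ be a shortest maximizer of $F$. It is simple, since splitting at a repeated point would give a shorter one. Put $u=v$, $\mu=v(O)/|O|$, $r=\max_Oh^+$ and $H=h-r$. Then $r\le2K/C\le\epsilon$, and maximality gives (3.7).

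If $\alpha=1$, apply Lemmas 3.3 and 3.1.

If $\alpha<1$, repeat $O$ until its length is at least $K/\epsilon$. Take $\tau=0$, $G=X$, $\eta=\epsilon$ and $\sigma$ with $C\sigma^{1-\alpha}\le\epsilon$. Then (3.7) implies (3.5), and Lemma 3.2 gives (3.4) with $48\epsilon$ in place of $\epsilon$. Inequality (3.4) does not change when $O$ is repeated, so Lemma 3.1 applies to the simple cycle $O$. This proves Theorems 1.1 and 2.1. ∎

## 7 Proof of Theorem 1.2

We include reachability from $z$ in the constraint. Let $\ell(x)$ be the infimum of $\max_th(x_t,x_{t+1})$ over all finite sequences from $z$ to $x$ with at least one edge. Moving the last term shows that $\ell$ is 1-Lipschitz. So is
$$\hat h(x,x')=\max\{h(x,x'),\ell(x)\}.$$

Let $r_0>r_z$, $v_0\in C^\alpha$ and $\epsilon>0$. Take an infinite $(\Omega_{r_0})$-program from $z$ and delete its first term. On the remaining edges $\hat h\le r_0$, so Theorem 1.1 applies to $(v_0,\hat h-r_0)$. It gives $r_1\in[r_0,r_0+\epsilon]$, an open set $V\subset C^\alpha$ containing a function within $\epsilon$ of $v_0$, and a cycle $O$ which is a sharp turnpike of $(v,\hat h-r_1)$ for all $v\in V$, with common $\omega,\Lambda$.

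Choose $\delta_1\in(0,\epsilon)$ with $\Lambda\delta_1^{1-\alpha}\le\omega/2$. On $\{\hat h\le r_1+\delta_1\}$,
$$(\hat h-r_1)^+\le\min\{\delta_1,\rho_1(\cdot,\Gamma)\}\le\delta_1^{1-\alpha}\rho_1(\cdot,\Gamma)^\alpha .$$
Therefore on this set
$$v(x,x')-\mu+S(x')-S(x)\le-\tfrac\omega2\,\rho_1((x,x'),\Gamma)^\alpha.\tag{7.1}$$

Let $(r,v)\in(r_1,r_1+\delta_1)\times V$. Then (i) holds, because $h\le r_1$ on $\Gamma$. Choose $\delta_0>0$ with $[r-2\delta_0,r+2\delta_0]\subset(r_1,r_1+\delta_1)$.

For a program as in (ii), replacing $x_0$ by $z$ shows that $\ell(x_t)\le r+2\delta_0$ for $t\ge1$. Thus (7.1) applies to all its edges except possibly the first. Summation gives (ii).

Since $\ell(o_0)\le r_1$, there is a fixed finite $(\Omega_{r-2\delta_0})$-program from $z$ to $o_0$. Replace its first term by $x_0$ and continue along $O$. The result is an $(\Omega_{r-\delta_0})$-program, and hence an $(\{\Omega^t\})$-program. The sum of $v$ over its first $T$ edges is at least $T\mu-L_1$, with $L_1$ independent of $T$ and $x_0$. A program as in (iii) therefore satisfies
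$$\sum_{t=0}^{T-1}v(x_t,x_{t+1})\ge T\mu-L_1-M-2\delta T.$$
Together with (ii) this gives (iii), after $L$ is increased.

The union $\mathcal G$ of all the sets $(r_1,r_1+\delta_1)\times V$ is open and dense. ∎

## 8 Proof of Theorem 2.2

Again it suffices to obtain perturbations bounded by a fixed multiple of $\epsilon$. Take $\tilde v=v+g$, $\Phi$ and $O$ from Theorem 2.1, with the associated $\mu,S,\omega,\Lambda$. Put
$$H=h-\Phi,\qquad p=|O|,\qquad e_i=(o_i,o_{i+1}),\qquad\Lambda'=p(4+3\Lambda)+1.$$

*Smoothing.* The function $g_1(e)=\max_i\{g(e_i)-2\epsilon|e-e_i|\}$ is at most $g$ on $X\times X$, equals $g$ on $\Gamma=\Gamma(O)$, and is concave near each $e_i$. Let $A$ be large in terms of $\Lambda'$ and the $C^2$ norms of $v$ and $h_j-\Phi$. Subtract from $g_1$ a nonnegative smooth function of $C^1$ norm at most $\epsilon$ which equals $A|e-e_i|^2$ near each $e_i$, and call the result $g_2$. Inequality (1.1) remains true for $(v+g_2,H)$.

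Choose $\varrho>0$ such that the closed balls of radius $\varrho$ about the points $o_i$ are disjoint and $g_2+A|e|^2$ is concave within distance $3\varrho$ of each $e_i$. Let $U_i$ be the intersection of $X$ with the $i$th ball.

Let $\delta>0$ be small. From now on all constants are independent of $\delta$. Mollify $g_2$ at a scale smaller than $\varrho$ to obtain $g_3$ with $\|g_3-g_2\|\le\delta$. Set $v^*=v+g_3$ and $\Phi^*=\Phi+2\delta$. These perturbations have the required size.

Let $v'$ and $h_j'$ be within $\delta$ of $v^*$ and $h_j-\Phi^*$ in $C^2$, and put
$$h'=\max_jh_j',\qquad f=v'-\Lambda'(h')^+.$$
By the choice of $A$, both $f+2|e|^2$ and $v'-\Lambda'h'$ are minima of concave functions within distance $2\varrho$ of each $e_i$. Hence they are concave there. Also $h'\le-\delta$ on $\Gamma$ and $H\le h'+3\delta$. So (1.1) gives
$$f(x,x')-\mu+S(x')-S(x)\le-\omega\rho_1((x,x'),\Gamma)+(2+3\Lambda)\delta.\tag{8.1}$$

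*The cycle.* Let $O'=(o_i')$ maximize $f(c)$ over $U_0\times\dots\times U_{p-1}$. It is simple. Denote its edges by $e_i'$ and put $\mu'=f(O')/p$. Since $f(O)\ge p\mu-2p\delta$, inequality (8.1) yields, for small $\delta$,
$$f(O')-f(O)\le p(4+3\Lambda)\delta,\qquad|o_i'-o_i|\le A_1\delta,\qquad|\mu'-\mu|\le A_1\delta.\tag{8.2}$$

Suppose that $h'(e_i')>0$ for some indices $i$. In those terms of $f(c)$ replace $(h')^+$ by $h'$. The new function of $c$ is concave and agrees with $f(c)$ near $O'$, so $O'$ maximizes it. Its value at $O$ is at least $f(O)+\Lambda'\delta$, which contradicts (8.2). Therefore $\Gamma(O')\subset\Omega'$ and $\mu'=v'(O')/p$.

*The estimate.* Put $\hat f(x,x')=f(x,x')-\mu'+S(x')-S(x)$. For a finite sequence $\{x_t\}$ put $d_t=\rho_1((x_t,x_{t+1}),\Gamma(O'))$. By (8.1) and (8.2),
$$\hat f(x_t,x_{t+1})\le-\omega d_t+A_2\delta.\tag{8.3}$$
Since $\hat f(O')=0$, the sum of $\hat f$ over any number of consecutive edges of $O'$ is at most $pA_2\delta$.

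Call $t$ close if $d_t\le2A_2\delta/\omega$, and remote if $d_t>\varrho/2$. At times which are not close, $\hat f\le-\omega d_t/2$. For small $\delta$, remote times are not close, and an edge which is not remote lies in some $U_i\times U_{i+1}$. Thus during a run of consecutive times which are not remote, the sequence visits the sets $U_i$ in cyclic order.

The optimality condition for the concave problem defining $O'$ gives supergradients $(a_i,b_i)$ of $f$ at $e_i'$, bounded independently of $\delta$, such that
$$(a_i+b_{i-1})\cdot(x-o_i')\le0\quad\text{for }x\in U_i.$$
On $U_i\times U_{i+1}$ strong concavity gives
$$f(e)\le f(e_i')+(a_i,b_i)\cdot(e-e_i')-\rho_1(e,e_i')^2 .$$
In a maximal run containing a close time, sum this inequality from the first close time to the last. The interior linear terms are nonpositive. The two end terms, and the differences between the values of $S$ at the ends and at the corresponding points of $O'$, are bounded by a constant times $\delta$. Hence over this stretch
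$$\sum\hat f(x_t,x_{t+1})\le A_3\delta-\sum d_t^2 .$$

The number of maximal runs exceeds the number of remote times by at most one. At a remote time $\hat f\le-\omega\varrho/8-\omega d_t/4$. Choose $\delta$ so that $A_3\delta\le\omega\varrho/8$. Since the $d_t$ are bounded, we obtain
$$\sum_{t=0}^{T-1}\hat f(x_t,x_{t+1})\le A_3\delta-\omega'\sum_{t=0}^{T-1}d_t^2$$
for some constant $\omega'>0$. Along an $(\Omega')$-program $f=v'$, and the terms containing $S$ telescope. This proves Theorem 2.2. ∎

## References

1. G. Contreras, Ground states are generically a periodic orbit, Invent. Math. 205 (2016), 383–412.
2. J. Du, X. Su, P. Thieullen, $C^2$-generic periodicity and hyperbolicity of Aubry sets, arXiv:2612.20702.
3. Z. Hao, Y. Huang, O. Jenkinson, Z. Li, Joint typical periodic optimization, arXiv:2502.12269; Joint typical periodic optimization: systems with stable hyperbolicity, arXiv:2605.01550.
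4. W. Huang, O. Jenkinson, L. Xu, Y. Zhang, Beta-shifts without typical periodic optimization, arXiv:2610.03619.
5. W. Huang, Z. Lian, X. Ma, L. Xu, Y. Zhang, Ergodic optimization theory for a class of typical maps, arXiv:1904.01915.
6. M. A. Müller, L. Grüne, Economic model predictive control without terminal constraints for optimal periodic behavior, Automatica 70 (2016), 128–139.
7. L. Schwenkel, A. Hadorn, M. A. Müller, F. Allgöwer, Linearly discounted economic MPC without terminal conditions for periodic optimal operation, arXiv:2205.03118.
8. J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972), 321–351.
9. G. Yuan, B. R. Hunt, Optimal orbits of hyperbolic systems, Nonlinearity 12 (1999), 1207–1224.
10. A. J. Zaslavski, Optimal programs on infinite horizon 1, 2, SIAM J. Control Optim. 33 (1995), 1643–1686.
11. A. J. Zaslavski, *Stability of the Turnpike Phenomenon in Discrete-Time Optimal Control Problems*, SpringerBriefs in Optimization, Springer, 2014.
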